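# An Exact Threshold for Adaptive Rejection of Periodic Disturbances Acting on FIR Systems with Slow Gaussian Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a sum of sinusoids can be attenuated through a plant that is unknown and keeps changing. The plant has one output, any number of actuators, and a finite impulse response (FIR) whose coefficients are independent, identically distributed, zero-mean Gauss–Markov processes. The noise is white and Gaussian. The drift is taken to be slow, with the signal-to-noise ratio of each harmonic over one drift time held fixed.

For arbitrary frequencies and amplitudes, the value $\kappa$ of an explicit concave program gives the threshold. If $\kappa>1$, some controller reduces the mean square error. If $\kappa<1$, no causal controller does, whatever excitation it injects and however many actuators it has.

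We also determine the least residual power. With three or more actuators, our bounds match up to a factor that depends only on their number. With two, the same holds for frequencies away from zero and the Nyquist frequency. With one, there is an additional logarithmic factor. The controller that attains the upper bounds uses no separate excitation signal.

## I. Introduction

Rotating machinery produces disturbances whose frequencies are known much more accurately than the path through which they must be cancelled. Runout in disk drives, rotor vibration and tonal noise are examples. When a plant model is available, these disturbances can be removed by an internal model [2] or by adaptive feedforward cancellation [3]. Without a model, one can estimate the frequency response on line [4]–[6] or switch among candidate controllers [7].

Shahsavari, Pan and Horowitz [1] proposed to share a few plant coefficients among many harmonics and to identify them with an injected excitation. Their analysis concerns a constant plant, and they expect a small excitation to suffice under slow variation. This raises three questions:

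- How much drift can any adaptive controller tolerate?
- What is gained when many harmonics share few coefficients?
- Is a separate excitation needed?

These are questions of dual control [8], since information about the plant must be paid for with output error. Åström and Wittenmark [9] formulated the problem for Gauss–Markov coefficients, where a cautious controller can turn itself off and stop learning. The uncertainty threshold of [10] concerns white parameters, which cannot be learned. Keller and Rady [11] found an abrupt change between two experimentation regimes when an unknown state switches between two values. More recently, Jia [12] and Gradina [13] obtained finite-horizon minimax thresholds below which a constant parameter is not worth learning. These three papers are the closest precedents for our result. We know of no exact threshold for a drifting plant with memory and arbitrarily many interacting harmonics.

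We obtain one for FIR plants with i.i.d. zero-mean Gauss–Markov coefficients and white Gaussian noise, in the slow-drift regime of Section II. Theorem 1 covers every set of frequencies and amplitudes. For a plant with $p$ taps and drift rate $\varepsilon$, and a flat harmonic spectrum of period at least $p$, the boundary between possible and impossible attenuation is

$$
\frac{\text{disturbance power}}{\text{noise power}}=\frac{p\,\varepsilon}{4}.
$$

Theorem 2 bounds the least residual on both sides of the threshold. Far above it, the bounds show the square-root dependence familiar from parameter tracking [14], although here the controller has to generate its own regressors.

The value of the threshold comes from a small-signal expansion. The main work is to show that large inputs cannot improve on it. For this we use a matrix version of the information balance of the Kalman filter (see [15] for the scalar-valued balance), together with a property of the Fejér kernel.

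Section II states the problem, and Section III gives two deterministic lemmas. Section IV constructs the controllers and proves the theorems. Section V evaluates the threshold in closed form, and Section VI concludes.

## II. Problem Statement

A plug-in controller drives $m$ actuators with $u(k)\in\mathbb R^m$, where $u(k)=0$ for $k<0$. It measures

$$
e(k)=x(k)+r(k)+w(k),\qquad x(k)=\theta^T(k)\phi(k),\tag{1}
$$

$$
\phi(k)=p^{-1/2}\,[u^T(k-1),\dots,u^T(k-p)]^T .
$$

The coefficients drift according to

$$
\theta(k+1)=a\,\theta(k)+\sqrt\varepsilon\,\xi(k),\qquad a=\sqrt{1-\varepsilon},\quad 0<\varepsilon<1.
$$

The vectors $\theta(0),\xi(0),\xi(1),\dots$ have law $\mathcal N(0,I_{pm})$, each $w(k)$ has law $\mathcal N(0,\sigma^2)$, and all are independent. The zero mean expresses the absence of a nominal model. The plant zeros are unrestricted. A known denominator $A(q^{-1})$, as in the equation-error model of [1], is covered if $e$ denotes the error after filtering by $A$.

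The disturbance is

$$
r(k)=\sum_{\omega\in\Omega}r_\omega e^{j\omega k},\qquad r_{-\omega}=\bar r_\omega\ne0,
$$

where $\Omega=-\Omega$ is a finite nonempty subset of $\mathbb R/2\pi\mathbb Z$.

A *controller* chooses $u(k)$ as any measurable function of $e(0),\dots,e(k)$ and an independent random seed. It may use $r$, $p$, $\varepsilon$ and $\sigma$. Remark 3 treats unknown amplitudes and phases.

The signal-to-noise ratio of a harmonic over the drift time $1/\varepsilon$ is

$$
s_\omega=\frac{|r_\omega|^2}{\varepsilon\sigma^2}.
$$

We rescale $e,u,r,w$ by a common factor so that $\sigma^2=1/\varepsilon$ and $s_\omega=|r_\omega|^2$. Since $Ee^2=E(x+r)^2+\sigma^2$, performance is measured by

$$
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}E\big(x(k)+r(k)\big)^2 .
$$

Let $J^*_\varepsilon$ be the infimum of $J$ over all controllers. Switching the controller off gives $J_0=\sum_\omega s_\omega$.

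We study small $\varepsilon$ with $p,m,\Omega$ and $s$ fixed. Unspecified constants may depend on these four quantities. Unless stated otherwise, they do not depend on $\varepsilon$, on time, on the phases of $r$ or on the controller.

## III. Mathematical Preliminaries and Notations

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. Define

$$
v_\omega=p^{-1/2}[e^{-j\omega},\dots,e^{-jp\omega}]^T,\qquad V_\omega=v_\omega\otimes I_m .
$$

The frequency response of the plant is $B_\omega=\theta^TV_\omega$. We also use

$$
S_{\omega\nu}=|v_\omega^*v_\nu|^2=\sum_{|l|<p}\frac{p-|l|}{p^2}e^{jl(\omega-\nu)},\qquad R=\sum_\omega s_\omega v_\omega v_\omega^* .
$$

The Fejér kernel $S_{\omega\nu}$ measures how much the response at $\nu$ reveals about the response at $\omega$. The real matrix $R$ is the $p\times p$ autocorrelation matrix of $r$, divided by $p$. The threshold parameter is

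$$
\boxed{\ \kappa=2\max_{q\ge0,\ \sum q_\omega=1}\ \sum_{\omega\in\Omega}\sqrt{s_\omega\,q_\omega\,(Sq)_\omega}\ }\tag{2}
$$

Here $q$ will be the allocation of control power among the harmonics. The objective is concave and invariant under $\omega\mapsto-\omega$, so it has a maximizer with $q_{-\omega}=q_\omega$. The choice $q\propto s$ and the Cauchy–Schwarz inequality give

$$
4\min_\omega(Ss)_\omega\le\kappa^2\le4\max_\omega(Ss)_\omega\le4\|R\|,\tag{3}
$$

where we used $(Ss)_\omega=v_\omega^*Rv_\omega$.

A *window* $W$ is a set of $L$ consecutive times. Suppose that $u(k)=\sum_\omega U_\omega e^{j\omega k}$ is real, and put $y_\omega=V_\omega U_\omega$. Summing geometric series gives, uniformly in $L$,

$$
\sum_W\phi\phi^T=L\sum_\omega y_\omega y_\omega^*+O(|U|^2),\qquad 
\sum_W r\phi=L\sum_\omega\bar r_\omega y_\omega+O(|U|).\tag{4}
$$

**Lemma 1.** *Let $g$ be a real vector, and let $M$ be real symmetric with $cI\preceq M\preceq c^{-1}I$ for some $c>0$. For every input sequence and every window,*

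$$
\sum_{W}\big(\phi^TM\phi+2r\,g^T\phi\big)\ge L\sum_\omega\min_{y\in\operatorname{ran}V_\omega}\big\{y^*My+2\operatorname{Re}(\bar r_\omega g^Ty)\big\}-C|g|^2 .
$$

*The constant $C$ depends on $c$, but not on $L$, $g$ or $M$.*

*Proof.* The minimizers $y^o_\omega$ are conjugate symmetric, have size $O(|g|)$, and satisfy $V_\omega^*(My^o_\omega+r_\omega g)=0$. Let $u^o$ and $\phi^o$ be the corresponding sinusoidal input and regressor. By (4), the inequality holds for $u^o$.

Write $u=u^o+\tilde u$. The left side then changes by

$$
\sum_W\tilde\phi^TM\tilde\phi+2\sum_W(M\phi^o+rg)^T\tilde\phi .
$$

If $\{t+1,\dots,t+p\}\subset W$, the coefficient of $\tilde u(t)$ in the second sum is

$$
\sum_\omega e^{j\omega t}V_\omega^*(My_\omega^o+r_\omega g)=0 .
$$

At most $2p$ other samples occur, each with a coefficient $O(|g|)$. The first sum is at least $(c/p)\sum|\tilde u(t)|^2$ over these samples. Completing the squares finishes the proof. ∎

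The next lemma produces the weights with which we shall price information at each harmonic.

**Lemma 2.** *For every $\bar\kappa>\kappa$ there are weights $\rho_\omega=\rho_{-\omega}>0$ such that*

$$
\frac{s_\omega}{\rho_\omega}+(S\rho)_\omega\le\bar\kappa\quad(\omega\in\Omega),\qquad 
\sum_\omega\rho_\omega v_\omega v_\omega^*\preceq\bar\kappa I.\tag{5}
$$

*Moreover, $\kappa^2\ge2\|R\|$.*

*Proof.* Add a small positive constant to every entry of $S$. Call the result $S'$, and choose the constant so that the corresponding value $\kappa'$ of (2) is at most $\bar\kappa$.

Let $q$ be a symmetric maximizer for $S'$. It is strictly positive, because moving mass $t$ to an empty coordinate gains order $\sqrt t$ and loses $O(t)$. Put $\rho_\omega=\sqrt{s_\omega q_\omega/(S'q)_\omega}$. The objective is homogeneous of degree one, so its Lagrange multiplier is $\kappa'$. Hence

$$
\frac{s_\omega}{\rho_\omega}+(S'\rho)_\omega=\kappa',\qquad 
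\frac{(S'q)_\omega}{q_\omega}=\frac{s_\omega}{\rho_\omega^2}.\tag{6}
$$

This gives the first part of (5).

For every positive vector $y$, the Schur test gives $S'\preceq\operatorname{diag}((S'y)_\omega/y_\omega)$. Apply it to $y=\rho$ and to $y=q$, and add the results. By (6),

$$
2S\preceq2S'\preceq\kappa'\operatorname{diag}(1/\rho_\omega).\tag{7}
$$

For $c\in\mathbb C^\Omega$, put $\hat c(l)=\sum_\omega c_\omega e^{-jl\omega}$, and let $l_0=\lceil p/2\rceil$. Since $|i-l_0|\le p/2$ for $1\le i\le p$,

$$
\Big|\sum_\omega c_\omega e^{jl_0\omega}v_\omega\Big|^2
=\frac1p\sum_{i=1}^p|\hat c(i-l_0)|^2
\le2\sum_{|l|<p}\frac{p-|l|}{p^2}|\hat c(l)|^2=2c^*Sc.\tag{8}
$$

By (7) and (8), the matrix with columns $\sqrt{\rho_\omega}\,v_\omega$ has squared norm at most $\kappa'$. This is the second part of (5).

Finally, (6) and the arithmetic–geometric mean inequality give $(S'\rho)_\omega/\rho_\omega\le\kappa'^2/(4s_\omega)$. The Schur test and (8) then give $\|R\|\le\kappa'^2/2$. Let $\bar\kappa\downarrow\kappa$. ∎

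The first equation in (6) has the same form as Lehner's formula for norms of free operators [16]. Majorizing a flat window by a triangular one, as in (8), is a standard device for exponential sums [17].

## IV. Adaptive Control Synthesis and Its Limits

### A. Parameter Adaptation

Let $\mathcal F_k$ be generated by the seed and $e(0),\dots,e(k-1)$. Under every controller, $\theta(k)$ given $\mathcal F_k$ is Gaussian, and its mean $\hat\theta(k)$ and covariance $P(k)$ follow the Kalman filter [9], [18]. With $\Lambda=P^{-1}$, $\hat\theta(0)=0$ and $P(0)=I$, the filter is

$$
\begin{aligned}
P^+&=(\Lambda+\varepsilon\phi\phi^T)^{-1},&
\hat\theta^+&=\hat\theta+\varepsilon P^+\phi\,(e-r-\hat\theta^T\phi),\\
P(k+1)&=(1-\varepsilon)P^++\varepsilon I,&
\hat\theta(k+1)&=a\hat\theta^+ .
\end{aligned}\tag{9}
$$

Given $\mathcal F_k$, the vector $\hat\theta^+$ has mean $\hat\theta$ and covariance $P-P^+$. Also $\varepsilon I\preceq P\preceq I$ and $E|\hat\theta|^2\le pm$. We may assume $Ex(k)^2<\infty$ for all $k$, since otherwise $J=\infty$.

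We measure what the controller knows by

$$
\Delta=\hat\theta\hat\theta^T+f(P)\succeq0,\qquad f(t)=t-1-\log t .
$$

Its trace is twice the relative entropy of the posterior with respect to the prior. The whole matrix is needed because different directions have different values for control. Define also

$$
\mathcal D_P(X)=\int_0^\infty(\Lambda+tI)^{-1}X(\Lambda+tI)^{-1}\,dt .
$$

This is the derivative of the matrix logarithm at $\Lambda$. It preserves positive semidefiniteness, is self-adjoint for the trace inner product, and satisfies $\mathcal D_P(I)=P$. Finally, put

$$
\gamma(k)=\phi^TP\phi+\operatorname{tr}\Delta,\qquad 
d(k)=|\hat\theta(k+1)-\hat\theta(k)|^2+\|P(k+1)-P(k)\|^2 .
$$

**Lemma 3.** *For every controller, every horizon $T$ and every real $Q\succeq0$,*

$$
\sum_{k<T}E\operatorname{tr}(Q\Delta)\le\sum_{k<T}E\,\phi^T\mathcal D_P(Q)\phi,\tag{10}
$$

$$
\tfrac23\sum_{k<T}\operatorname{tr}(\Lambda-I)\le\sum_{k<T}\phi^TP\phi,\tag{11}
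$$

$$
E\,d(k)\le4\varepsilon\,E\gamma(k).\tag{12}
$$

*Proof.* Form $\Delta^+$ from $\hat\theta^+$ and $P^+$. The logarithm is operator concave [19], so it lies below its tangent in the semidefinite order. Therefore

$$
E[\Delta^+\mid\mathcal F_k]=\Delta+\log(\Lambda+\varepsilon\phi\phi^T)-\log\Lambda\preceq\Delta+\varepsilon\mathcal D_P(\phi\phi^T).
$$

The matrices $P(k+1)$ and $P^+$ commute. Convexity of $f$ and $f(1)=0$ thus give $\Delta(k+1)\preceq(1-\varepsilon)\Delta^+$. Consequently

$$
E[\Delta(k+1)\mid\mathcal F_k]\preceq(1-\varepsilon)\Delta(k)+\varepsilon\mathcal D_P(\phi\phi^T).
$$

Take the trace against $Q$, take expectations and sum. Since $\Delta(0)=0$, this proves (10).

By (9) and $(P^+)^{-1}\succeq\Lambda$,

$$
\log\frac{\det\Lambda(k+1)}{\det\Lambda(k)}\le\varepsilon\phi^TP\phi-\log\det\big(I+\varepsilon(\Lambda-I)\big).
$$

The eigenvalues of $\varepsilon(\Lambda-I)$ lie in $[0,1]$, where $\log(1+t)\ge2t/3$. The left sides have a nonnegative sum over $k<T$. This proves (11).

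For (12), note that $\operatorname{tr}(P-P^+)\le\min\{1,\varepsilon\phi^TP\phi\}$ and $\|I-P\|^2\le2\operatorname{tr}f(P)$. The first term of $d(k)$ therefore has conditional mean at most $\varepsilon^2|\hat\theta|^2+\varepsilon\phi^TP\phi$. The second is at most $4\varepsilon^2\operatorname{tr}f(P)+2\varepsilon\phi^TP\phi$. ∎

### B. Error Dynamics

The conditional error power is

$$
E[(x+r)^2\mid\mathcal F_k]=(\hat\theta^T\phi+r)^2+\phi^TP\phi.\tag{13}
$$

By (10), the last term pays for the knowledge $\Delta$. The next lemma limits what that knowledge can earn at one harmonic. It holds for every posterior, however far from the prior.

**Lemma 4.** *Let $0\preceq N\preceq I$, $0\prec P\preceq I$ and $\rho>0$. Let $y$ be a complex unit vector with $s_\omega\le\rho\,y^*Ny$. Then, for all $z\in\mathbb C$,*

$$
|z|^2\big(|\hat\theta^Ty|^2+y^*\mathcal D_P(N)y\big)+2\operatorname{Re}(\bar r_\omega z\,\hat\theta^Ty)\ge-\rho\,y^*\Delta y .
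$$

*Proof.* Put $g=|\hat\theta^Ty|$, $\mu=y^*\mathcal D_P(N)y$ and $F=y^*f(P)y$. The numbers $\sqrt{y^*Ny}$ and $\sqrt\mu$ are the norms in $L^2(0,\infty)$ of

$$
t\mapsto N^{1/2}(1+t)^{-1}y\qquad\text{and}\qquad t\mapsto N^{1/2}(\Lambda+tI)^{-1}y .
$$

For $\lambda>1$ we have $\log\lambda\ge2(\lambda-1)/(\lambda+1)$, and hence

$$
\int_0^\infty\Big(\frac1{1+t}-\frac1{\lambda+t}\Big)^2dt=1+\frac1\lambda-\frac{2\log\lambda}{\lambda-1}\le f(1/\lambda).
$$

The integral and $f(1/\lambda)$ both vanish at $\lambda=1$. Using $N\preceq I$, the spectral theorem for $\Lambda$ and the triangle inequality, we get $\sqrt{y^*Ny}\le\sqrt\mu+\sqrt F$. Thus

$$
2|r_\omega||z|g\le2\sqrt\rho\,|z|g\,(\sqrt\mu+\sqrt F)\le(\rho g^2+|z|^2\mu)+(|z|^2g^2+\rho F).
$$

Since $g^2+F=y^*\Delta y$, this is the claim. ∎

### C. Control Synthesis

When the input is small, the filter (9) is nearly linear. Let $\tilde u(k)$ be a square-integrable function of $w(0),\dots,w(k)$ that vanishes outside $0\le k<T-p$. Let $\varphi$ be its regressor, and define

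$$
z(k+1)=a\big(z(k)+\varepsilon\varphi(k)w(k)\big),\qquad z(0)=0,
$$

$$
\mathcal Q(\tilde u)=\sum_{k<T}E\big[\,|\varphi(k)|^2+2r(k)\,z^T(k)\varphi(k)\big].
$$

**Lemma 5.** *Fix $\varepsilon$. If $\mathcal Q(\tilde u)<0$ for some $T$ and $\tilde u$, then $J^*_\varepsilon<J_0$.*

*Proof.* The form $\mathcal Q$ is continuous in mean square, so after truncation we may assume that $\tilde u$ is bounded. Apply the input $\delta\tilde u$, evaluated at the observations $e-r$ in place of $w$.

Put $X(k)=\theta^T(k)\varphi(k)$. Given $\theta$, the law of the observations has the density

$$
\mathcal L_\delta=\exp\Big(\varepsilon\sum_{k<T}\big(\delta Xw-\tfrac12\delta^2X^2\big)\Big)
$$

with respect to the law of $w$. The change in error energy is therefore

$$
\sum_{k<T}E(x^2+2rx)=E\Big[\mathcal L_\delta\sum_{k<T}(\delta^2X^2+2\delta rX)\Big].
$$

On the right, $\theta$ and $w$ are independent. Hence $EX=0$, $EX^2=E|\varphi|^2$, and

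$$
E\big[X(k)\,\partial_\delta\mathcal L_\delta|_{\delta=0}\big]
=\varepsilon\sum_{l<k}a^{k-l}E[\varphi^T(k)\varphi(l)w(l)]=E[z^T(k)\varphi(k)].
$$

Under $\mathcal L_\delta$ the sequence $w-\delta X$ is white noise. So $E[\,|\partial_\delta\mathcal L_\delta|\mid\theta]$ is bounded by a multiple of $\max_{k<T}|\theta(k)|$, uniformly in $\delta$. Dominated convergence now shows that the change in energy is $\delta^2\mathcal Q(\tilde u)+o(\delta^2)$. Fix $\delta$ so that it is negative.

Restart this rule at those multiples $k_0$ of $T$ for which every $e^{j\omega k_0}$ is sufficiently close to 1, and apply zero input otherwise. These times have bounded gaps, by recurrence of rotations of a torus. Every cycle starts with a zero regressor, so by stationarity $x$ has the same law in each cycle. The disturbance is nearly the same in each cycle. Every cycle therefore saves a fixed positive energy, and $J<J_0$. ∎

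**Theorem 1.** *Consider the model of Section II with $p,m,\Omega,s$ fixed, and let $\kappa$ be given by (2). There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon<\varepsilon_0$.*

*(a) If $\kappa<1$, then $J^*_\varepsilon=J_0$. That is, $u\equiv0$ is optimal among all controllers.*

*(b) If $\kappa>1$, then $J^*_\varepsilon<J_0$, and one actuator suffices.*

*In particular, (a) applies when $\|R\|<1/4$, and (b) applies when $\|R\|>1/2$.*

*Proof of (a).* **Step 1: pricing the information.** Choose $\bar\kappa\in(\kappa,1)$ and take $\rho$ from Lemma 2. Put

$$
\Pi=\sum_\omega\rho_\omega V_\omega V_\omega^*,\qquad N=\bar\kappa I-\Pi,\qquad\eta=(1-\bar\kappa)/2 .
$$

The two matrices are real. By (5), $0\preceq N\preceq I$, and $s_\omega\le\rho_\omega y^*Ny$ for every unit vector $y\in\operatorname{ran}V_\omega$.

Split $P=\mathcal D_P(N)+\mathcal D_P(\Pi+\eta I)+\eta P$ in (13), and apply (10) to the middle term. This gives

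$$
\sum_{k<T}E\big[(x+r)^2-r^2\big]\ge\sum_{k<T}E\big[\ell_k+\eta\gamma(k)\big],\tag{14}
$$

where

$$
\ell_k=(\hat\theta^T\phi)^2+2r(k)\hat\theta^T\phi+\phi^T\mathcal D_P(N)\phi+\operatorname{tr}(\Pi\Delta).
$$

For a window $W$, put $\Gamma=\sum_W\gamma(k)$ and $Z=\sum_Wd(k)$. We shall find $L$ and $C'$, independent of $\varepsilon$ and of the controller, such that on every sample path

$$
\sum_W\ell_k\ge-\tfrac\eta2\Gamma-C'Z.\tag{15}
$$

Let $K=2(\sum_\omega|r_\omega|)^2/\eta$. If $\Gamma\ge KL$, then (15) follows from $\ell_k\ge-r(k)^2$. Assume from now on that $\Gamma<KL$.

**Step 2: a frozen posterior.** Choose $k_*\in W$ with $\operatorname{tr}\Delta(k_*)\le\Gamma/L<K$, and mark values at this time by a subscript $*$. A bound on $\operatorname{tr}\Delta$ bounds both $|\hat\theta|$ and $\|\Lambda\|$. Lemma 1 therefore applies, with $c$ independent of $L$, to

$$
M=\hat\theta_*\hat\theta_*^T+\mathcal D_{P_*}(N)+\tfrac\eta4P_*,\qquad g=\hat\theta_* .
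$$

By Lemma 4, the minimum at frequency $\omega$ is at least $-\rho_\omega\operatorname{tr}(V_\omega V_\omega^*\Delta_*)$. These bounds add up to $-\operatorname{tr}(\Pi\Delta_*)$.

Regard $\ell_k^+=\ell_k+\frac\eta4\phi^TP\phi$ as a function of $(\phi,\hat\theta,P)$. We have shown that

$$
\sum_W\ell_k^+(\phi(k),\hat\theta_*,P_*)\ge-C|\hat\theta_*|^2\ge-C\Gamma/L.\tag{16}
$$

Fix $L$ so that $C/L\le\eta/8$.

**Step 3: the actual posterior.** Since $\Gamma<KL$, all triples $(\phi(k),\hat\theta(k'),P(k'))$ with $k,k'\in W$ lie in a fixed compact convex set that contains $(0,0,I)$ and on which $P\succ0$. They are within $O(\sqrt\Gamma)$ of $(0,0,I)$.

The gradient of $\ell_k^+$ vanishes at that point, and its Hessian is bounded on the set, uniformly in $k$. The posteriors within the window differ by $O(\sqrt Z)$. Replacing the frozen posterior in (16) by the actual one therefore changes the sum by at most

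$$
O(\sqrt{\Gamma Z})\le\tfrac\eta8\Gamma+C'Z .
$$

Since $\sum_W(\ell_k^+-\ell_k)\le\eta\Gamma/4$, this proves (15).

By (12), $EZ\le4\varepsilon E\Gamma$. If $\varepsilon\le\eta/(8C')$, then (15) shows that every window contributes a nonnegative amount to the right side of (14). Letting $T\to\infty$ through multiples of $L$ gives $J\ge J_0$.

*Proof of (b).* Take $m=1$ and a symmetric maximizer $q$ of (2). Divide time into blocks of length $L=\lceil\varepsilon^{-1/2}\rceil$. On the block that starts at $iL$, set $\tilde u(k)=\sum_\omega U_\omega e^{j\omega k}$ with

$$
U_\omega=-\sqrt{q_\omega}\,\frac{r_\omega}{|r_\omega|}\,\frac{\bar\zeta_\omega}{(E|\zeta_\omega|^2)^{1/2}},\qquad\zeta_\omega=z^T(iL)v_\omega .
$$

The last fraction in $U_\omega$ is replaced by 1 if its denominator vanishes. The input is real, and $E|U_\omega|^2=q_\omega$. Thus $\varphi$ and $z$ have bounded second moments.

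The matrix $\Sigma(k)=Ez(k)z^T(k)$ satisfies $\Sigma(k+1)=(1-\varepsilon)(\Sigma(k)+\varepsilon E\varphi\varphi^T)$. Apply (4) to all but the first $p$ samples of a block. With $h=1-(1-\varepsilon)^L$, we obtain

$$
\Sigma((i+1)L)=(1-h)\Sigma(iL)+h\Big(\sum_\omega q_\omega v_\omega v_\omega^*+O(\sqrt\varepsilon)\Big).
$$

Hence $E|\zeta_\omega|^2=(Sq)_\omega+O(\sqrt\varepsilon)$ for all sufficiently large $i$.

Within a block, $E|z(k)-z(iL)|^2=O(\sqrt\varepsilon)$. By (4), each sufficiently late block contributes to $\mathcal Q$ the amount

$$
L\Big(\sum_\omega q_\omega-2\sum_\omega\sqrt{s_\omega q_\omega E|\zeta_\omega|^2}+O(\varepsilon^{1/4})\Big)=L\big(1-\kappa+O(\varepsilon^{1/4})\big).
$$

This is at most $-L(\kappa-1)/2$ for small $\varepsilon$. Stopping the input after many blocks adds only a bounded tail, so $\mathcal Q<0$ and Lemma 5 applies.

The last assertion of the theorem follows from (3) and Lemma 2. ∎

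**Remark 1.** The threshold does not depend on $m$. A second actuator with the same statistics, as in a dual-stage design, cannot make attenuation possible below it. Neither can excitation at frequencies outside $\Omega$.

**Remark 2.** Part (b) uses only that $\theta$ is stationary and independent of $w$, with mean zero and covariance $E\theta(k)\theta^T(l)=a^{|k-l|}I$. Among all such processes, the Gaussian one therefore has the least favorable threshold.

### D. Residual Error

The controller of Lemma 5 may save very little. We now give one that is efficient far above the threshold. It runs the filter (9) on $\min\{m,3\}$ actuators and leaves the others at zero.

At the start of each block of length $\lceil\varepsilon^{-1/2}\rceil$, compute the largest eigenvalue $\mu_\omega$ of $V_\omega^*(\hat\theta\hat\theta^T+P)V_\omega$. Choose a corresponding unit eigenvector $b_\omega$ with $\hat\theta^TV_\omega b_\omega\ge0$ and $b_{-\omega}=\bar b_\omega$. Throughout the block, apply

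$$
u(k)=\sum_\omega U_\omega e^{j\omega k},\qquad U_\omega=-\frac{r_\omega b_\omega}{\sqrt{\mu_\omega+\tau}},\qquad\tau=(1+\|R\|)^{-1/2}.\tag{17}
$$

This input does not vanish when the estimate does, so the control itself sustains identification. Define

$$
H=\operatorname{tr}\big[R(I+R)^{-1/2}\big],\qquad\vartheta=1-\max_{\omega\in\Omega}|v_\omega^Tv_\omega| .
$$

Since $|v_\omega^Tv_\omega|=|\sin p\omega|/(p|\sin\omega|)$, we have $\vartheta>0$ if $p\ge2$ and $0,\pi\notin\Omega$. If every frequency is at least $\pi/p$ away from $0$ and $\pi$, then $\vartheta\ge1/2$.

**Theorem 2.** *Consider the model of Section II with $p,m,\Omega,s$ fixed. Then*

$$
\frac{H}{2m+1}\le\liminf_{\varepsilon\to0}J^*_\varepsilon\le\limsup_{\varepsilon\to0}J^*_\varepsilon\le C_mH,
$$

*where*

$$
C_1=\frac{3\,(1+\log(2+\|R\|))}{\vartheta},\qquad C_2=\frac{10}{\vartheta},\qquad C_m=21\quad(m\ge3).
$$

*For $m\le2$ the upper bound requires $\vartheta>0$. The controller (17) satisfies the upper bound.*

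*Proof of the lower bound.* By (11) and (13), the expected cost on any horizon is at least the expected sum of the nonnegative quantity

$$
\ell'=(\hat\theta^T\phi+r)^2+\tfrac12\phi^TP\phi+\tfrac13\operatorname{tr}(\Lambda-I).
$$

Put $\underline J=\liminf_{\varepsilon\to0}J^*_\varepsilon\le J_0$. Choose $\varepsilon_i\to0$, controllers and horizons $T_i\to\infty$ whose average costs are at most $\underline J+o(1)$. Observe the process $(\phi,\hat\theta,\Lambda,(r_\omega e^{j\omega k})_\omega)$ from an independent, uniformly distributed starting time in $[0,T_i)$.

At that time, $|\hat\theta|^2$, $\operatorname{tr}\Lambda$ and $\phi^TP\phi$ have bounded means. A shift by $t$ changes the law of the process by at most $t/T_i$ in total variation. The laws are therefore tight, and a subsequence converges to a stationary process.

The mean of $\gamma$ is also bounded, because $\operatorname{tr}f(P)\le\operatorname{tr}(\Lambda-I)$. By (12), $\hat\theta$ and $P$ are constant in time in the limit. The limiting $\phi$ is still the regressor of an input sequence. With $\hat B_\omega=\hat\theta^TV_\omega$, Fatou's lemma gives $E\ell'\le\underline J$ and $E|\hat B_\omega|^2\le m$ for the limit.

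Average $\ell'$ over a window, apply Lemma 1 on each path, and let $L\to\infty$. Stationarity and Fatou's lemma give

$$
\underline J\ge E\Big[\sum_\omega\min_{y\in\operatorname{ran}V_\omega}\big\{|r_\omega+\hat\theta^Ty|^2+\tfrac12y^*Py\big\}+\tfrac13\operatorname{tr}(\Lambda-I)\Big].\tag{18}
$$

Let the minimizer at $\omega$ be a multiple of the unit vector $y_\omega=v_\omega\otimes n_\omega$. The minimum is

$$
\frac{s_\omega\,y_\omega^*Py_\omega}{2|\hat\theta^Ty_\omega|^2+y_\omega^*Py_\omega}\ge s_\omega t_\omega^2\,y_\omega^*Py_\omega,\qquad t_\omega=(1+2|\hat B_\omega|^2)^{-1/2}.
$$

By Jensen's inequality, $Et_\omega\ge\beta:=(2m+1)^{-1/2}$. Put $G=(I+R)^{-1/2}$ and $z_\omega=\beta\,Gv_\omega\otimes n_\omega$. Completing a square gives

$$
t_\omega^2\,y_\omega^*Py_\omega\ge2\beta t_\omega\,v_\omega^*Gv_\omega-z_\omega^*\Lambda z_\omega .
$$

We have $\sum s_\omega z_\omega z_\omega^*\preceq\beta^2GRG\otimes I_m\preceq I/3$ and $\sum s_\omega|z_\omega|^2\le\beta^2H$. Hence

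$$
\sum_\omega s_\omega z_\omega^*\Lambda z_\omega\le\beta^2H+\tfrac13\operatorname{tr}(\Lambda-I).
$$

Finally, $\sum s_\omega v_\omega^*Gv_\omega=H$. Substitution in (18) gives $\underline J\ge2\beta^2H-\beta^2H=H/(2m+1)$.

*Proof of the upper bound.* We may take $m\le3$. Let $\langle\cdot\rangle$ denote expectation and time average over $[0,T)$, where $T\ge\varepsilon^{-2}$. All error terms below are uniform in $T$.

The input (17) is bounded, say $|\phi|^2\le C$. Induction in (9) then gives $\Lambda\preceq(1+C)I$, and consequently

$$
\Lambda(k+1)=\Lambda+\varepsilon(\phi\phi^T+\Lambda-\Lambda^2)+O(\varepsilon^2).
$$

Average the increments of $\log\det\Lambda$ and of $\Lambda$, and use $\langle\Lambda\rangle^2\preceq\langle\Lambda^2\rangle$. This yields

$$
\langle\phi^TP\phi\rangle=\operatorname{tr}(\langle\Lambda\rangle-I)+O(\varepsilon),\qquad
\langle\Lambda\rangle^2-\langle\Lambda\rangle\preceq\langle\phi\phi^T\rangle+O(\varepsilon)I.\tag{19}
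$$

Next, $\mu_\omega\ge E[\,|B_\omega|^2\mid\mathcal F_k]/m$. Conditional Jensen's inequality gives

$$
E|U_\omega|^2\le s_\omega\,E\frac1{|B_\omega|^2/m+\tau}\le c_ms_\omega,\qquad c_m:=\frac{C_m}{2m+1}\ge1.\tag{20}
$$

To check the second inequality, note that $|B_\omega|^2$ has the law of $\lambda\chi_m^2+(1-\lambda)\tilde\chi_m^2$, with independent terms and $\vartheta/2\le\lambda\le1/2$.

- For $m=3$, use convexity and $E(1/\chi_3^2)=1$.
- For $m=2$, use the lower bound $(\vartheta/2)\chi_4^2$ and $E(1/\chi_4^2)=1/2$.
- For $m=1$, use the lower bound $(\vartheta/2)\chi_2^2$ and $\int_0^\infty e^{-t}(t+\tau)^{-1}dt\le1+\log(1+1/\tau)$.

By (4) and (20), $\langle\phi\phi^T\rangle\preceq c_mR\otimes I_m+o(1)I$. The increasing function $\psi(t)=\sqrt{t+1/4}-1/2$ satisfies $\psi(\lambda^2-\lambda)=\lambda-1$ for $\lambda\ge1$, and $\psi(t)\le t/\sqrt{1+t}$. Comparing eigenvalues in (19) gives

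$$
\langle\phi^TP\phi\rangle\le m\operatorname{tr}\psi(c_mR)+o(1)\le m\,c_mH+o(1).\tag{21}
$$

At the start of a block, put $y=V_\omega U_\omega$ and $g=\hat\theta^TV_\omega b_\omega/\sqrt{\mu_\omega+\tau}\in[0,1]$. Then

$$
|r_\omega+\hat\theta^Ty|^2=s_\omega(1-g)^2\le s_\omega(1-g^2)=y^*Py+\tau|U_\omega|^2 .
$$

Within a block, $\hat\theta$ and $P$ change by $o(1)$ in mean square. So (4), (13) and (20) give

$$
\langle(x+r)^2\rangle\le2\langle\phi^TP\phi\rangle+c_m\tau\operatorname{tr}R+o(1).
$$

By (21) and $\tau\operatorname{tr}R\le H$, this is at most $(2m+1)c_mH+o(1)=C_mH+o(1)$. ∎

**Remark 3.** The lower bounds allow the controller to know $r$. For the upper bounds, at a fixed $\varepsilon$, it is enough to know a compact set of amplitude vectors $(r_\omega)$ that contains the true one and on which the bound holds.

Indeed, the controller of Lemma 5 works in finite cycles with bounded inputs. So does (17), at an arbitrarily small extra cost, if it is restarted after long intervals that end with $p$ zero inputs. Given $\theta$, a small change in the true $r$ changes the law of a cycle little in total variation. The cost of such a controller is therefore continuous in $r$, and finitely many controllers cover the compact set up to any prescribed tolerance. An initial period with $u=0$, during which $e=r+w$, selects a suitable one with probability arbitrarily close to one.

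## V. Case Study

We return to physical units and evaluate (2) in three cases. The conclusions refer to the slow-drift regime of the theorems.

**One sinusoid.** Let $r(k)=\alpha\sin(\omega k+\delta)$ with $0<\omega<\pi$. The vector $Ss$ is constant, so (3) gives

$$
\kappa^2=\frac{\alpha^2}{\varepsilon\sigma^2}\Big(1+\frac{\sin^2p\omega}{p^2\sin^2\omega}\Big).
$$

**Unrelated harmonics.** If all frequencies are multiples of $2\pi/p$, then $S=I$ and $\kappa^2=4\max_\omega s_\omega$. Weak harmonics cannot help one another to cross the threshold.

**A flat periodic spectrum.** Let $r$ have period $n\ge p$, mean power $\overline{r^2}$, and $n$ Fourier coefficients of equal modulus. Then $R=(J_0/p)I$, and

$$
\kappa^2=\frac{4\,\overline{r^2}}{p\,\varepsilon\sigma^2},\qquad\frac H{J_0}=\frac1{\sqrt{1+\kappa^2/4}} .
$$

The disturbance cannot be reduced when $\overline{r^2}/\sigma^2<p\varepsilon/4$. Above that level, the fraction that remains is of order $1/\kappa$, up to the factors in Theorem 2.

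The last formula quantifies the benefit of sharing coefficients among harmonics. The case $p=n$ describes a plant whose responses at distinct nonnegative harmonics drift independently. The disk drive in [1] has 348 samples per revolution and is modeled with five numerator coefficients. In our model, with a flat spectrum of that period, a plant that has five taps reaches the threshold at a disturbance power $348/5$ times smaller, about 18 dB, than one whose harmonics drift independently.

## VI. Conclusion

For FIR plants with i.i.d. zero-mean Gauss–Markov coefficients and white Gaussian noise, adaptive rejection under slow drift has an exact threshold, $\kappa=1$, for every finite disturbance spectrum. Below it, switching off is the optimal dual control. Above it, attenuation is possible with a single actuator. The least residual is governed by $\operatorname{tr}[R(I+R)^{-1/2}]$, and a controller without separate excitation attains it within the stated factors.

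The critical case $\kappa=1$ is not decided here, and we give no explicit value of $\varepsilon_0$. The logarithmic gap for one actuator remains open, as do the thresholds for unknown poles, colored noise and coefficients with unequal variances.
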